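# Hybrid Scheduling in Half- and Full-Duplex Wireless Networks: Stability and Backlog for General Monotone Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Greedy Maximal Scheduling (H-GMS) is a distributed algorithm for collocated networks in which a full-duplex (FD) access point serves half-duplex (HD) and FD users. Chen, Diakonikolas, Ghaderi, and Zussman showed that it is throughput-optimal when its weight function $f$ has $\lim f(x)/\log x$ below or above 1. For bounded i.i.d. arrivals and nonnegative nondecreasing $f$, we prove that *H-GMS and its variants are throughput-optimal if and only if $f$ is unbounded*. We also bound the mean backlog from above and below at every load.

We then fix a network with at least two users and a positive traffic direction, and let the load be $1-\varepsilon$ with $\varepsilon\to0$. An explicit weight with $f(x)/\log x\to1$ achieves backlog $O(\varepsilon^{-1}\log(1/\varepsilon)/\log\log(1/\varepsilon))$. If some FD user has equal uplink and downlink rates and the largest downlink rate, no monotone weight achieves a smaller order. For such traffic, every weight with $\lim f(x)/\log x>1$ has backlog $\Theta(\varepsilon^{-2})$.

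## I. Introduction

A full-duplex (FD) user can exchange packets with an access point (AP) in both directions at once, while a half-duplex (HD) user needs separate slots for its uplink (UL) and downlink (DL). For networks containing both kinds of user, Chen, Diakonikolas, Ghaderi, and Zussman [1] introduced Hybrid Greedy Maximal Scheduling (H-GMS). The AP polls a link, and that link keeps the channel with a probability determined by its queue length through a *weight function* $f$.

The main theorem of [1] states that H-GMS is throughput-optimal if $\lim_{x\to\infty}f(x)/\log x$ is less than 1 or greater than 1. It leaves three questions open.

**The critical weights.** The theorem excludes the limit 1, and with it $f(x)=\log(1+x)$, the default weight in the simulations of [1]. It also does not treat the adaptive variant H-GMS-E, which performs best there among the distributed algorithms.

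**Backlog guarantees.** The proof uses fluid limits and gives no upper bound on the mean queue length.

**The choice of weight.** The simulations favor aggressive weights such as $f(x)=x$, but they do not determine which weight is best near capacity.

In this paper, we address all three by a direct drift analysis, assuming bounded i.i.d. arrivals and a nonnegative nondecreasing weight. The analysis measures two losses of capacity. A cautious weight releases the channel often, and each release costs an idle slot. An aggressive weight drains queues deeply, so an FD user may keep the channel after one of its two queues has emptied. When the UL and DL rates of an FD user coincide, the second loss can dominate. For the *balanced* traffic defined in Section III, which includes the equal-rate model of [1] with at least one FD user, the best compromise lies in the class that [1] excludes.

To summarize, *we replace the stability theorem of [1] by a necessary and sufficient condition and by backlog bounds that identify the best heavy-traffic order of H-GMS under balanced traffic.*

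Section II reviews earlier work, and Section III gives the model. Section IV states the results. Sections V and VI prove the upper and lower bounds, Section VII evaluates them for specific weights, and Section VIII concludes. Two longer proofs are in the appendices.

## II. Related Work

Centralized Maximum Weight Scheduling is throughput-optimal [2] and has backlog $O(1/\varepsilon)$ at load $1-\varepsilon$ in single-hop networks [3], [4]. Centralized policies that account for switching overhead are studied in [5]. Queue-based random access is throughput-optimal on general interference graphs for slowly growing weights [6], [7], whereas aggressive rules can be unstable [8]. For complete interference graphs, Castiel et al. [9] derive a heavy-traffic limit for polynomial rates with exponent below $1/2$. They also remark that, on those graphs, stability only requires activation rates tending to one and release rates tending to zero. Theorem 1(a) is the counterpart of that remark for H-GMS, where links are served in pairs and polling depends on the queues.

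Most relevant to our delay results are [10] and [11]. Bouman, Borst, and van Leeuwaarden [10] obtain lower bounds from the idleness caused by releases, and [1] adapts them to H-GMS. Theorem 2(a) is a bound of this known type, included because we need it without concavity assumptions.

Simatos, Bouman, and Borst [11] discovered the second loss, which they call *lingering*. Their model has two symmetric groups of queues, and the release probability is $(1+x)^{-\beta}$. They prove that the backlog exponent is 2 for $\beta=\infty$. They support the same exponent for $1<\beta<\infty$, and an exponent near $1/\beta$ for small $\beta$, by partial arguments and simulation. Our model differs from theirs, but the mechanism behind our $\varepsilon^{-2}$ law is the one they identified. We know of no earlier backlog upper bound for H-GMS, and of no earlier determination of the best tradeoff between the two losses.

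## III. Model and Preliminaries

### A. Network Model

We use the model of [1]. One FD AP and $N$ users share a channel, and self-interference is cancelled perfectly. Each user has a UL and a DL. A *group* is either a single link of an HD user or the two links of an FD user. In each slot at most one group is *active*. If none is, the slot is *idle*.

### B. Traffic Model, Schedule, and Queues

The arrivals $A_l(t)\in\{0,\dots,A\}$ at link $l$ have mean $\lambda_l$, are i.i.d. over slots, and are independent across links. Let $X_l(t)$ indicate that $l$ is active in slot $t$, and let $Q_l(t)$ be its queue length at the start of that slot. Then
$$Q_l(t+1)=[Q_l(t)+A_l(t)-X_l(t)]^+ .$$
The initial state is arbitrary and deterministic. Superscripts u and d denote the UL and DL of a user. With $\|\mathbf Q\|=\sum_lQ_l$, the *mean backlog* is
$$\overline Q=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\|\mathbf Q(t)\| .$$

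### C. Capacity Region and Throughput Optimality

The load is $\rho=\sum_{\text{groups }\gamma}\max_{l\in\gamma}\lambda_l$, and we put $\varepsilon=1-\rho$. Throughout, $\boldsymbol\lambda$ lies in the interior of the capacity region, meaning that all rates are positive and $\varepsilon>0$. An algorithm is *throughput-optimal* if $\overline Q<\infty$ for all such arrivals.

Fix $\theta>0$ with $\theta\le\lambda_l\le1-\theta$ for all $l$. We call the traffic

- *asymmetric* if $|\lambda_i^{\rm u}-\lambda_i^{\rm d}|\ge\theta$ for every FD user $i$;
- *balanced* if some FD user $i$ has $\lambda_i^{\rm u}=\lambda_i^{\rm d}=\max_j\lambda_j^{\rm d}$.

## IV. Scheduling Algorithms and Main Results

### A. H-GMS and Its Variants

A *weight* is a nonnegative nondecreasing function $f$ on $\{0,1,\dots\}$. Its *release probability* is
$$r(x)=\frac1{1+e^{f(x)}}\le\frac12 .$$
Each slot has an *initiator* link $I(t)$. Write $r_t=r(Q_{I(t)}(t))$. Apart from its control messages, the algorithm of [1] is as follows.

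> **H-GMS (slot $t$).** With probability $1-r_t$, activate the group of $I(t)$ and keep $I(t+1)=I(t)$. Otherwise leave the slot idle, and let the AP choose $I(t+1)$ by a *poll* at the start of slot $t+1$.

Our only assumption on polls is that, for some $\alpha>0$:

**(P)** Given the past, a poll selects each UL with probability at least $\alpha$, and it selects a currently longest DL with probability at least $\alpha$.

All three variants in [1] satisfy (P). Basic H-GMS uses fixed positive access probabilities for the ULs and the longest DL. H-GMS-R uses a uniformly random DL instead, which reduces $\alpha$ by at most a factor $N$. H-GMS-E adapts the probabilities to queue estimates with a floor $\alpha_{\rm th}$, and we may take $\alpha=\alpha_{\rm th}/(1+(N+1)\alpha_{\rm th})$.

A *visit* consists of the active slots following a poll, possibly none, and the idle slot that ends them. Let $\mathcal F_t$ be the history up to and including $\mathbf Q(t)$ and $I(t)$. Given $\mathcal F_t$, the release decision and the arrivals of slot $t$ are independent.

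### B. Main Results: Throughput Optimality and Backlog

For integers $1\le K\le R$ and real $\kappa>0$, define
$$h(R)=\min\Big\{R,\frac1{r(R)}\Big\},\qquad H(K,R)=\sum_{x=K+1}^Rr(x),$$
$$\Delta_\kappa(R)=\min_{1\le K\le h(R)}\Big\{\frac1K+\frac KR\,e^{-\kappa H(K,R)}\Big\}.$$
Informally, $h(R)$ is the length of a visit to a queue of size $R$, and $H(K,R)$ measures how unlikely that visit is to drain the queue to $K$. The function $\Delta_\kappa(R)$ estimates the fraction of capacity lost at backlog $R$. Since $r$ is nonincreasing,
$$R\,r(R)\le1+H(K,R)\qquad\text{whenever }K\le h(R). \tag{1}$$

All constants depend only on $N,A,\alpha,\theta$, and $f(0)$. The positive constants $C$ and $c$ may change from line to line.

**Theorem 1.** *Let $f$ be a weight, assume (P), and put $\kappa_1=\alpha/16$. There is a constant $C_*$ such that the following hold for positive integers $R,R'$.*

*(a) The algorithm is throughput-optimal if and only if $f$ is unbounded. In that case, under H-GMS and H-GMS-R, the Markov chain $(I(t),\mathbf Q(t))$ almost surely enters its unique recurrent class, which is positive recurrent.*

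*(b) If $\varepsilon\ge C_*\Delta_{\kappa_1}(R)$ and $h(R')\ge C_*h(R)$, then $\overline Q\le C_*R'$.*

*(c) If the traffic is asymmetric and $\varepsilon\ge C_*/h(R)$, then $\overline Q\le C_*R$.*

Read literally, the hypothesis in [1] admits bounded weights. Part (a) shows that these must be excluded. Parts (b) and (c) have converses of the same form.

**Theorem 2.** *Let $f$ be a weight and assume (P). There are constants $C^*,\kappa_2>0$ such that, for every positive integer $R\ge2\overline Q$:*

*(a) $1/h(R)\le C^*\varepsilon$;*

*(b) if the traffic is balanced, $\Delta_{\kappa_2}(R)\le C^*\varepsilon$.*

To state the heavy-traffic consequences, let
$$\varphi(x)=\frac{\log(x+16)}{\log\log(x+16)},\qquad f_*(x)=\log\Big(1+\frac{\alpha x}{32\,\varphi(x)}\Big).$$
Both functions are increasing. The weight $f_*$ does not depend on the arrival rates, and $f_*(x)/\log x\to1$.

**Theorem 3.** *Assume (P). Fix $N\ge2$, $A$, $\alpha$, and a positive rate vector $\mathbf v$ of load 1. Let $\boldsymbol\lambda=(1-\varepsilon)\mathbf v$ with $\varepsilon\to0$.*

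*(a) The backlog $\overline Q$ has the orders below, where $1<p_2\le p_1<2$ are constants. The upper bounds in the last column hold for every such $\mathbf v$.*

| Weight | Asymmetric $\mathbf v$ | Balanced $\mathbf v$ |
|---|---|---|
| $a\log(1+x)$, $0<a<1$ | $\Theta(\varepsilon^{-1/a})$ | $\Theta(\varepsilon^{-1/a})$ |
| $f_*$ | $\Theta(\varepsilon^{-1}\varphi(1/\varepsilon))$ | $\Theta(\varepsilon^{-1}\varphi(1/\varepsilon))$ |
| $\log(1+x)$ | $\Theta(\varepsilon^{-1})$ | $\Omega(\varepsilon^{-p_2})$ and $O(\varepsilon^{-p_1})$ |
| any weight with $\sum_xe^{-f(x)}<\infty$ | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-2})$ |

*(b) If $\mathbf v$ is balanced, every fixed weight satisfies*
$$\limsup_{\varepsilon\to0}\frac{\varepsilon\,\overline Q}{\varphi(1/\varepsilon)}>0 .$$

**Remark 1.** Under balanced traffic, every weight covered by [1] is polynomially worse than $f_*$. If $\lim f(x)/\log x>1$, the last row applies. If the limit is below some $a<1$, then $h(R)=O(R^a)$, and Theorem 2(a) gives $\overline Q=\Omega(\varepsilon^{-1/a})$.

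## V. Proof of Theorem 1 via Drift Analysis

The proof has three parts. We (i) construct a workload function whose drift is negative up to a loss term, (ii) bound the loss over a window in which some queue is long, and (iii) deduce the backlog bound. We first record three facts about a single visit.

**Lemma 1 (One visit).** *Let $\sigma$ be a finite stopping time and $l=I(\sigma)$. Let $J$ be the set of active slots from $\sigma$ to the end of the current visit. Conditionally on $\mathcal F_\sigma$:*

*(i) $\mathbb E\,\#\{t\in J:Q_l(t)=0\}\le e^{f(0)}$;*

*(ii) $\mathbb E|J|\le(Q_l(\sigma)+e^{f(0)})/\theta$;*

*(iii) $\mathbb E\sum_{t\in J}e^{-\eta Q_l(t)}\le C/\eta$ for $0<\eta\le1$.*

*Proof.* Each slot with $Q_l=0$ ends the visit with probability $r(0)$. This gives (i), since $(1-r(0))/r(0)=e^{f(0)}$.

In an active slot, the mean increment of $Q_l$ is at most $-\theta+\mathbb 1(Q_l=0)$. The increments over any initial part of $J$ sum to at least $-Q_l(\sigma)$. Monotone convergence and (i) give (ii).

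In an active slot with $Q_l\ge1$, the mean increment of $e^{-\eta Q_l}$ is at least $\eta\theta e^{-\eta Q_l}$, by Jensen's inequality. When $Q_l=0$, it is at least $-1$. These increments sum to at most 1, so (iii) follows in the same way. ∎

### Part (i): A Smoothed Workload

For an FD user $i$, put $Z_i=\max\{Q_i^{\rm u},Q_i^{\rm d}\}$. The fluid Lyapunov function of [1], [8] is the sum of the $Z_i$ and the HD queues. We smooth each maximum.

Let $x_i$ be the queue of user $i$ with the larger arrival rate, with ties broken arbitrarily, and let $y_i$ be the other. Define
$$V=\sum_{\text{HD links }l}Q_l+\sum_{\text{FD users }i}\big(x_i+\psi(y_i-x_i)\big).$$
The *loss* $\ell(t)$ equals 1 in an idle slot, and equals $\mathbb 1(Q_{I(t)}(t)=0)$ when an HD link is active. The function $\psi$, and the loss when an FD user $i$ is active, depend on which part of Theorem 1 is being proved.

- **Case (b).** Fix an integer $K\ge1$. Let $\psi(z)=(z+K)^2/(4K)$ for $|z|\le K$, and $\psi(z)=z^+$ otherwise. Let $\ell(t)=\mathbb 1(Z_i(t)\le K)$.
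- **Case (c).** Put $K=1$ and $\eta=\theta/A^2$. Let $\psi(z)=\eta^{-1}\log(1+e^{\eta z})$ and $\ell(t)=3e^{-\eta Q_{I(t)}(t)}$.

In both cases $0\le\psi'\le1$. With $L=2NA$, we have
$$\tfrac12\|\mathbf Q\|\le V\le\|\mathbf Q\|+CK,\qquad |V(t+1)-V(t)|\le L. \tag{2}$$

**Lemma 2 (Drift).** *Assume $\varepsilon\ge NA^2/K$ in case (b), and asymmetric traffic in case (c). Then*
$$\mathbb E[V(t+1)-V(t)\mid\mathcal F_t]\le-\varepsilon/2+\mathbb E[\ell(t)\mid\mathcal F_t].$$

*Proof.* We first add the arrivals. They change $z=y_i-x_i$ by a variable $\xi$ with $|\xi|\le A$ and $\mathbb E\xi\le0$. In case (b), $\psi'$ is nonnegative and $1/(2K)$-Lipschitz, so $\mathbb E\psi(z+\xi)\le\psi(z)+A^2/(4K)$. In case (c), $\mathbb Ee^{\eta\xi}\le1-\eta\theta+\eta^2A^2=1$, so Jensen's inequality gives $\mathbb E\psi(z+\xi)\le\psi(z)$. Thus arrivals increase $V$ by at most $\rho+\varepsilon/2$ in expectation.

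It remains to show that service then lowers $V$ by at least $1-\ell(t)$. This is clear for idle slots and HD links. Serving an FD user never raises $V$, and lowers it by exactly 1 if both queues are nonempty after the arrivals.

Otherwise one queue is empty and the other has size $m\ge Z_i(t)\ge Q_{I(t)}(t)$. In case (b), the decrease is still 1 if $m>K$. In case (c) with $m\ge1$, it is
$$\psi(m)-\psi(m-1)\ge1-e^{-\eta(m-1)}\ge1-\ell(t).$$
In all remaining situations $\ell(t)\ge1$. ∎

### Part (ii): The Loss in a Window

Fix positive integers $T$ and $R'$. Call a time $s$ *heavy* if
$$\max_lQ_l(s)\ge R'+(4+2A)T .$$
In this part $s$ is heavy, and expectations are conditional on $\mathcal F_s$. Call a link *long* if $Q_l(s)\ge R'+2T$. A long link holds at least $R'$ packets throughout $[s,s+2T]$.

Every poll in $(s,s+2T]$ selects a long link with probability at least $\alpha$. This is immediate if a UL attains the maximum at time $s$. Otherwise, any DL that is longest at the time of the poll holds at least $R'+(2+2A)T$ packets. It has received at most $2AT$ packets since time $s$, so it is long.

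Let $w(t)=1/2$ if $I(t)$ is long, and $w(t)=1$ otherwise.

**Lemma 3 (Idle slots).** *The expected number of idle slots in $[s,s+2T)$ is at most $C(1+Tr(R'))$. The same bound holds for the number of visits meeting this window.*

*Proof.* If $I(t)$ is not long, the mean increment of $w$ is at most $-\alpha r_t/2$. If it is long, the mean increment is at most $r_t/2\le r(R')-\alpha r_t/2$. Summing gives
$$\frac\alpha2\,\mathbb E\sum_tr_t\le\frac12+2Tr(R').$$
The expectation on the left is the mean number of idle slots. The number of visits exceeds the number of idle slots by at most one. ∎

The next lemma is the main estimate. It shows that visits to long links leave the other FD queues enough time to refill.

**Lemma 4 (Short FD queues).** *Let $\beta=(\theta/A)^2$ and $T=\lceil4R/\beta\rceil$. Suppose that $1\le K\le h(R)$ and $h(R')\ge128\,h(R)/(\alpha\beta)$. For each FD user $i$, the expected number of slots in $[s+T,s+2T)$ in which $i$ is active and $Z_i\le K$ is at most*
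$$CT\Big(\frac1K+\frac KR\,e^{-\kappa_1H(K,R)}\Big).$$

The proof is in Appendix A.

### Part (iii): From the Loss to the Backlog

**Proposition 1.** *Assume the hypothesis of Lemma 2, and suppose that*
$$\mathbb E\Big[\sum_{t=s+T}^{s+2T-1}\ell(t)\,\Big|\,\mathcal F_s\Big]\le\frac{\varepsilon T}4\qquad\text{whenever }s\text{ is heavy}. \tag{3}$$
*Then $\overline Q\le C(R'+T+K+1/\varepsilon)$.*

*Proof.* By (2), we can choose $V_0=C(R'+T+K)$ so that $V(s)>V_0-2LT$ implies that $s$ is heavy. Put $W=(V-V_0)^+$. Since $W(t+1)^2\le(W(t)+V(t+1)-V(t))^2$, Lemma 2 gives
$$\mathbb E[W(t+1)^2-W(t)^2]\le-\varepsilon\,\mathbb EW(t)+2\,\mathbb E[W(t)\ell(t)]+L^2. \tag{4}$$

Let $W_s^*=(V(s)-V_0+2LT)^+$. This variable is $\mathcal F_s$-measurable and vanishes unless $s$ is heavy. For $t\in[s+T,s+2T)$, we have $W(t)\le W_s^*\le W(t)+4LT$. Summing over these $t$ and using (3),
$$\sum_t\mathbb E[W(t)\ell(t)]\le\frac{\varepsilon T}4\,\mathbb EW_s^*\le\frac\varepsilon4\sum_t\big(\mathbb EW(t)+4LT\big).$$
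Apply this with $s=0,T,2T,\dots$, and sum (4) from $t=T$ onward. We obtain
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb EW(t)\le4LT+\frac{2L^2}\varepsilon .$$
The claim follows from $\|\mathbf Q\|\le2(V_0+W)$. ∎

*Proof of Theorem 1(b).* Let $K$ attain the minimum in $\Delta_{\kappa_1}(R)$, and take $T$ as in Lemma 4. For large $C_*$, the hypotheses of Lemmas 2 and 4 hold.

By Lemmas 3 and 1(i), idle slots and HD links contribute at most $C(1+Tr(R'))$ to the left side of (3). This is at most $CT/K$, because $R'>R$ and $K\le h(R)\le T$. Adding the bounds of Lemma 4, the total is at most $CT\Delta_{\kappa_1}(R)$. Hence (3) holds for large $C_*$. Each of $T$, $K$, and $1/\varepsilon$ is at most $CR'$, so Proposition 1 gives the claim. ∎

*Proof of Theorem 1(c).* Take $T=R'=R$. By Lemma 1(i) and (iii), each visit has conditional expected loss at most $C$. By Lemma 3, the left side of (3) is at most $C(1+Tr(R))\le CT/h(R)$. Thus (3) holds for large $C_*$. Since $1/\varepsilon\le R$, Proposition 1 gives the claim. ∎

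*Proof of Theorem 1(a).* If $f$ is unbounded, then $h(R)\to\infty$. Taking $K=\lfloor\sqrt{h(R)}\rfloor$ shows that $\Delta_{\kappa_1}(R)\to0$. Part (b) therefore gives $\overline Q<\infty$ for every $\varepsilon>0$.

For the two Markov variants, let $o$ be the state with empty queues and the UL of user 1 as initiator. It is accessible from every state: with positive probability no packets arrive, polls select nonempty links and visits empty them, and a final poll selects that UL. By Fatou's lemma, $\liminf_t\|\mathbf Q(t)\|<\infty$ almost surely. So some state, and hence $o$, is visited infinitely often. Since $\overline Q<\infty$, a finite set carries a positive long-run fraction of the probability. This excludes null recurrence.

If $f$ is bounded, each slot is idle with conditional probability at least $r_\infty=\inf_xr(x)>0$. Choose one link of largest rate from each group. The sum of these queues has drift at least $r_\infty-\varepsilon$, so $\overline Q=\infty$ when $\varepsilon<r_\infty$. ∎

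## VI. Lower Bounds on the Average Queue Length

In this section we prove Theorem 2, so assume $\overline Q\le R/2$. Choose $n_k\to\infty$ along which $\mathbb E\|\mathbf Q(n_k)\|$ is bounded, and write
$$\langle Y\rangle=\lim_k\frac1{n_k}\sum_{t<n_k}\mathbb EY(t).$$
We pass to a subsequence so that the averages used below exist. Markov's inequality gives
$$\langle\mathbb 1(\|\mathbf Q\|\le R)\rangle\ge\tfrac12 . \tag{5}$$

Let $U_l(t)=Q_l(t+1)-Q_l(t)-A_l(t)+X_l(t)\in\{0,1\}$ be the unused service at link $l$. Then $\langle X_l\rangle=\lambda_l+\langle U_l\rangle$. If $\mathcal E_{\max}$ contains one link of largest rate from each group, summing over it gives
$$\langle\mathbb 1(\text{idle})\rangle+\sum_{l\in\mathcal E_{\max}}\langle U_l\rangle=\varepsilon . \tag{6}$$
Arrivals are integer-valued, so $\operatorname{Var}A_l\ge\lambda_l(1-\lambda_l)\ge\theta/2$.

### A. A Bound for All Traffic

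A centered random walk that is rarely pushed cannot spend much time near zero. We use the following discrete form of the standard local-time argument.

**Lemma 5.** *Let $D$ be adapted, with $|D|\le\|\mathbf Q\|$ and $D(t+1)=D(t)+\xi(t)+u(t)$. Suppose that $\xi(t)$ is independent of $\mathcal F_t$, has mean zero and variance at least $\theta/2$, and satisfies $|\xi(t)|\le L$. If $\langle|u|\rangle\le2\varepsilon$, then for every integer $b\ge1$,*
$$\langle\mathbb 1(|D|\le b)\rangle\le C_1\varepsilon b,\qquad C_1=8(1+L)/\theta .$$

*Proof.* Let $g(0)=0$, and let $g'(z)$ be $z/(b+L)$ truncated to $[-1,1]$. Then $g$ is convex, 1-Lipschitz, and quadratic on $[-b-L,b+L]$. Hence
$$\mathbb E[g(D(t+1))-g(D(t))]\ge\frac{\theta}{4(b+L)}\,\mathbb P\{|D(t)|\le b\}-\mathbb E|u(t)| .$$
The left side averages to zero along $n_k$. ∎

*Proof of Theorem 2(a).* Apply Lemma 5 with
$$D=\sum Q_l,\qquad\xi=\sum A_l-\rho,\qquad u=\mathbb 1(\text{idle})+\sum U_l-\varepsilon,$$
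where all sums are over $\mathcal E_{\max}$. By (6), $\langle|u|\rangle\le2\varepsilon$. With (5), the lemma gives $1/2\le C_1\varepsilon R$. Also, (5) and (6) give $\varepsilon\ge\langle r_t\rangle\ge r(R)/2$. Therefore $1/h(R)\le2C_1\varepsilon$. ∎

### B. An Improved Bound for Balanced Traffic

Let user 1 be an FD user with $\lambda_1^{\rm u}=\lambda_1^{\rm d}=\max_j\lambda_j^{\rm d}$. Put
$$D=Q_1^{\rm u}-Q_1^{\rm d},\qquad\xi=A_1^{\rm u}-A_1^{\rm d},\qquad u=U_1^{\rm u}-U_1^{\rm d}.$$
Either link of this user can be placed in $\mathcal E_{\max}$, so $\langle|u|\rangle\le2\varepsilon$. Lemma 5 then forces $|D|$ to be at least of order $1/\varepsilon$ most of the time. The next lemma shows that deep visits remove this difference, which requires unused service.

**Lemma 6.** *There are an integer constant $M$ and a constant $\kappa_2\ge\kappa_1$ with the following property. If $1\le K\le h(R)$, $\|\mathbf Q(s)\|\le R$, and $|D(s)|>8K$, then*
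$$\mathbb E\Big[\sum_{t=s}^{s+MR-1}|u(t)|\,\Big|\,\mathcal F_s\Big]\ge cKe^{-\kappa_2H(K,R)}-\frac{CR}K .$$

The proof is in Appendix B.

*Proof of Theorem 2(b).* Let $K=\lfloor1/(32C_1\varepsilon)\rfloor$. If $K=0$, the claim follows from $\Delta_{\kappa_2}\le2$. Otherwise $1/K\le64C_1\varepsilon$, and $K\le h(R)$ by the proof of part (a).

Lemma 5 gives $\langle\mathbb 1(|D|\le8K)\rangle\le1/4$. By (5), the hypotheses of Lemma 6 hold with average probability at least $1/4$. Averaging that lemma over $s$ yields
$$2\varepsilon MR\ge\frac14\Big(cKe^{-\kappa_2H(K,R)}-\frac{CR}K\Big).$$
Thus both $1/K$ and $(K/R)e^{-\kappa_2H(K,R)}$ are at most $C\varepsilon$. ∎

## VII. Impact of the Weight Function

We now prove Theorem 3. Since $N\ge2$ and $\mathbf v$ is positive, every $v_l$ lies in $(0,1)$. Hence one value of $\theta$ works for all $\varepsilon\le1/2$, and the constants in Theorems 1 and 2 do not depend on $\varepsilon$.

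*Proof of Theorem 3(a).* We compute $h$ and $\Delta_\kappa$ as $R\to\infty$, noting that $\Delta_\kappa\ge1/h$ always holds.

- For $f=a\log(1+x)$ with $a<1$, we have $h(R)\asymp R^a$. At $K=\lfloor h(R)\rfloor$, (1) gives $H(K,R)\ge cR^{1-a}-1$. Hence $\Delta_\kappa(R)\asymp R^{-a}$.
- For $f_*$, put $B=32/\alpha=2/\kappa_1$. Then $r(x)\sim B\varphi(x)/x$ and $h(R)\sim R/(B\varphi(R))$. At $K=\lfloor h(R)\rfloor$, we have $\varphi(x)\sim\varphi(R)$ uniformly on $[K,R]$, so
$$H(K,R)\sim B\varphi(R)\log\varphi(R)\sim B\log R .$$
Thus $e^{-\kappa_1H(K,R)}=R^{-2+o(1)}$ and $\Delta_{\kappa_1}(R)\asymp\varphi(R)/R$.
- For $f=\log(1+x)$, we have $h(R)=R$ and $e^{-H(K,R)}\asymp K/R$. Minimizing $1/K+(K/R)^{1+\kappa}$ gives $\Delta_\kappa(R)\asymp R^{-(1+\kappa)/(2+\kappa)}$. Put $p_j=(2+\kappa_j)/(1+\kappa_j)$.
- If $\sum_xe^{-f(x)}<\infty$, then $H$ is bounded, and monotonicity gives $xr(x)\to0$. So $h(R)=R$ for large $R$, and $\Delta_\kappa(R)\asymp R^{-1/2}$.

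In each case, $h(R')\ge C_*h(R)$ holds for some $R'=O(R)$. The upper bounds follow from Theorem 1(b) and (c). The lower bounds follow from Theorem 2 with $R=\lceil2\overline Q\rceil+1$. ∎

*Proof of Theorem 3(b).* Let $\delta=1/(6C^*\kappa_2)$, and suppose that $\overline Q\le\delta\varphi(1/\varepsilon)/\varepsilon$ for all small $\varepsilon$. For a large integer $R$, take $\varepsilon=3\delta\varphi(R)/R$. Then $1/\varepsilon\le R$, so $\overline Q\le R/3$. Theorem 2 now gives, for all large $R$,
$$r(R)\le\frac{\varphi(R)}{2\kappa_2R},\qquad\Delta_{\kappa_2}(R)\le\frac{\varphi(R)}{2\kappa_2R}. \tag{7}$$

Let $K$ attain the minimum in $\Delta_{\kappa_2}(R)$. The second inequality gives $R/K\le\varphi(R)/(2\kappa_2)$, so $K\to\infty$. Applying the first inequality at every point of $(K,R]$,
$$\kappa_2H(K,R)\le\tfrac12\varphi(R)\log(R/K)\le\big(\tfrac12+o(1)\big)\log R .$$
Hence $\Delta_{\kappa_2}(R)\ge(K/R)e^{-\kappa_2H(K,R)}\ge R^{-1/2-o(1)}$, which contradicts (7). ∎

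## VIII. Conclusion

Among monotone weights, unboundedness characterizes the throughput optimality of H-GMS and its variants. The backlog depends much more finely on the weight. Aggressive weights attain order $1/\varepsilon$ under asymmetric traffic but order $\varepsilon^{-2}$ under balanced traffic. The single weight $f_*$ is within a factor $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ of $1/\varepsilon$ in every fixed positive direction, and no monotone weight has a smaller order in balanced directions.

These orders are asymptotic and need not rank the weights at the loads simulated in [1]. We have not optimized the dependence of the constants on $N$. The exact exponent for $\log(1+x)$ under balanced traffic remains open. So does the exact order for aggressive weights when the traffic is neither asymmetric nor balanced.

## Appendix A: Proof of Lemma 4

Put $\kappa=\alpha/8=2\kappa_1$ and $H=H(K,R)$. The hypothesis on $R'$ gives $R'>R\ge K$ and
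$$r(R')\le\frac{\beta\kappa}{16\,h(R)} . \tag{8}$$
If a link of user $i$ is long, then $Z_i>K$ throughout the window and there is nothing to prove. Assume that neither link is long.

**Step 1: An initial credit.** The queues of user $i$ may be short at time $s$, so we add a credit that arrivals gradually repay. Let $\chi(t)$ indicate that both links of user $i$ receive a packet in slot $t$. These indicators are i.i.d. with mean at least $\beta$. Define
$$\widetilde Z(t)=Z_i(t)+\Big[R-\frac12\sum_{n=s}^{t-1}\chi(n)\Big]^+ .$$
This process takes values in $\frac12\mathbb Z$. With $X_i(t)$ indicating that user $i$ is active,
$$\widetilde Z(s)\ge R,\qquad\widetilde Z\ge Z_i,\qquad\widetilde Z(t+1)\ge\widetilde Z(t)+\tfrac12\chi(t)-X_i(t). \tag{9}$$

The sum of the first $T$ indicators has mean $\mu\ge4R$ and variance at most $\mu$. By Chebyshev's inequality, it is below $2R$ with probability at most $4/\mu\le1/K$. Outside this event, $\widetilde Z=Z_i$ from time $s+T$ on. The exceptional event contributes at most $T/K$ to the count in the lemma. It therefore suffices to count the slots in $[s,s+2T)$ in which $i$ is active and $\widetilde Z\le K$.

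**Step 2: A potential.** Let
$$G(z)=\int_{\min\{z,R\}}^Rr(\lceil x\rceil)\,dx,\qquad\Xi(t)=w(t)\,e^{\kappa G(\widetilde Z(t))}.$$
Then $G$ is nonincreasing, $G(K)=H$, and $\Xi(s)\le1$. We claim that for $s\le t<s+2T$,
$$\mathbb E[\Xi(t+1)\mid\mathcal F_t]\le\Big(1+\frac1T-\frac{\alpha r_t}4\Big)\Xi(t)+r(R'). \tag{10}$$

Suppose first that $I(t)$ is not long. In an idle slot, $G(\widetilde Z)$ does not increase, and the following poll gives $w(t+1)$ conditional mean at most $1-\alpha/2$.

In an active slot, $G(\widetilde Z)$ can increase only if user $i$ is active. In that case $\widetilde Z$ falls by at most 1. Every $x>\widetilde Z(t)-1$ satisfies $\lceil x\rceil\ge Z_i(t)\ge Q_{I(t)}(t)$, so the increase in $G(\widetilde Z)$ is at most $r_t$. Using $e^{\kappa r_t}\le1+2\kappa r_t$, we get
$$\frac{\mathbb E[\Xi(t+1)\mid\mathcal F_t]}{\Xi(t)}\le(1-r_t)e^{\kappa r_t}+r_t\Big(1-\frac\alpha2\Big)\le1-\frac{\alpha r_t}4 . \tag{11}$$

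Now suppose that $I(t)$ is long. Then $r_t\le r(R')$ and user $i$ is inactive. Also, $w$ changes only after an idle slot, and then at most doubles. So the conditional mean of $\Xi(t+1)$ is at most $(1+r_t)\Xi(t)$. There are three cases.

- If $h(R)=R$, then (8) and $T\le5R/\beta$ give $2r_t\le1/T$. Hence $1+r_t\le1+1/T-r_t$.
- If $\widetilde Z(t)\ge R$, then $\Xi(t)=1/2$. Hence $(1+r_t)\Xi(t)\le(1-r_t)\Xi(t)+r(R')$.
- Otherwise $h(R)=1/r(R)$ and $\widetilde Z(t)\le R-1/2$. By (9), the event $\chi(t)=1$ lowers $G(\widetilde Z)$ by at least $r(R)/2$. This event is independent of the release decision. The conditional mean of $\Xi(t+1)/\Xi(t)$ is therefore at most $(1+r_t)(1-\beta\kappa r(R)/4)$, which is at most $1-r_t$ by (8).

This proves (10). Iterating it gives $\mathbb E\,\Xi(t)\le e^2(1+2Tr(R'))$ throughout the window. Summing (10) then gives
$$\mathbb E\sum_{t=s}^{s+2T-1}r_t\,\Xi(t)\le C(1+Tr(R')). \tag{12}$$

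**Step 3: Counting visits.** Let $\sigma$ range over the starting times of visits in $[s,s+2T)$, counting $s$ as a start. After an idle slot $t$, we have $\Xi(t+1)\le2\Xi(t)$. So (12) gives
$$\mathbb E\sum_\sigma\Xi(\sigma)\le C(1+Tr(R')).$$

Consider a visit to user $i$ that starts at $\sigma$. By (11), $\Xi$ is a nonnegative supermartingale until this visit or the window ends. If $\widetilde Z\le K$ at some time in the visit, then $\Xi\ge e^{\kappa H}$ at that time. By the maximal inequality, this happens within the window with conditional probability at most $\Xi(\sigma)e^{-\kappa H}$.

At the first such time, the initiator holds at most $K$ packets. By Lemma 1(ii), the visit has at most $CK$ remaining active slots in expectation. The required count is therefore at most
$$CK(1+Tr(R'))e^{-\kappa H}\le CK(1+H)e^{-\kappa H}\le CKe^{-\kappa_1H},$$
where we used $Tr(R')\le CRr(R)$ and (1). Since $K\le TK/R$, the lemma follows. ∎

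## Appendix B: Proof of Lemma 6

All probabilities are conditional on $\mathcal F_s$, and $H=H(K,R)$. Define
$$m_0=0,\qquad m_{k+1}=m_k+2+\frac{3+Am_k}\theta,\qquad M=\lceil m_{N+2}\rceil,\qquad\tau=MR .$$
Let visit 0 be the remainder of the current visit, with $\sigma_0=s$. Let $\sigma_k$ be the start of the $k$th subsequent visit. These times are finite by Lemma 1. Call a visit *deep* if its initiator holds at most $K$ packets at the start of one of its slots.

**Step 1: The probability of deep visits.** Suppose that a visit starts with $x>K$ packets at its initiator. While the visit continues, this queue follows a random walk $Y_n$ with increments $A_l-1$, up to the time $\nu$ at which the walk hits $K$. Since $r$ is nonincreasing,
$$H(K,y+a-1)\le H(K,y)+(a-1)r(y)\qquad(y>K,\ a\ge0).$$
Thus $H(K,Y_n)$ has drift at most $-\theta r(Y_n)$ before time $\nu$, and
$$\mathbb E\sum_{n<\nu}r(Y_n)\le H(K,x)/\theta .$$
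Use $1-r\ge e^{-2r}$ for $0\le r\le1/2$, followed by Jensen's inequality. The visit is deep with probability at least
$$\mathbb E\prod_{n<\nu}(1-r(Y_n))\ge e^{-2H(K,x)/\theta}.$$
A visit starting with $x\le K$ is always deep. If a visit starts by time $s+\tau$, then $x\le(1+AM)R$. For $x>K$, (1) then gives $H(K,x)\le(1+AM)(1+H)$.

Call visit 1 *successful* if it is deep and is initiated by the UL of user 1. Call each of visits $2,\dots,N+1$ successful if it is deep and is initiated by a DL that is longest at its start. Let $\mathcal S$ be the event that, for each $k=1,\dots,N+1$, either $\sigma_k>s+\tau$ or visit $k$ is successful. Conditioning before each poll and using (P),
$$\mathbb P\{\mathcal S\}\ge\Big(\alpha e^{-2(1+AM)(1+H)/\theta}\Big)^{N+1}=c\,e^{-\kappa_2H},$$
where $\kappa_2=2(N+1)(1+AM)/\theta$.

**Step 2: The visits fit in the window.** Let $\mathcal G$ be the event that both of the following hold.

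- On every subinterval of $[s,s+\tau)$, the number of arrivals at each link is within $K$ of its mean.
- Each of visits $0,\dots,N+1$ has at most $R$ active slots in which the initiator is empty.

By Kolmogorov's inequality, Lemma 1(i), and $K\le R$,
$$\mathbb P\{\mathcal G^c\}\le\frac{C\tau}{K^2}+\frac CR\le\frac{CR}{K^2}.$$

On $\mathcal G$, we show by induction that $\sigma_k-s\le m_kR$ for $k\le N+2$. Suppose this holds for some $k\le N+1$, and let visit $k$ have $n$ active slots in $[s,s+\tau)$. Its initiator starts with at most $(1+Am_k)R$ packets, and at most $R$ of its service opportunities are unused. Hence
$$0\le(1+Am_k)R-\theta n+K+R,$$
so $n\le(3+Am_k)R/\theta$. Slot $\sigma_k+n$ then still lies in the window, and it must be the idle slot that ends the visit. Thus $\sigma_{k+1}-s\le m_{k+1}R$.

Consequently, on $\mathcal S\cap\mathcal G$, visits $1,\dots,N+1$ are all successful and end by time $s+\tau$. We work on this event in the last two steps.

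**Step 3: Each queue of user 1 becomes short.** At some time in visit 1, we have $Q_1^{\rm u}\le K$. We claim that $Q_1^{\rm d}\le3K$ at some time in visits $2,\dots,N+1$. This is clear if the DL of user 1 initiates one of them.

Otherwise two of these $N$ visits are initiated by the DL of the same user $j\ne1$. Let $t'$ be a time in the earlier one with $Q_j^{\rm d}(t')\le K$, and let $t''$ be the start of the later one. User 1 is not served in $[t',t'')$, and DL $j$ is longest at $t''$. So
$$Q_1^{\rm d}(t')+\sum_{t=t'}^{t''-1}A_1^{\rm d}(t)=Q_1^{\rm d}(t'')\le Q_j^{\rm d}(t'')\le K+\sum_{t=t'}^{t''-1}A_j^{\rm d}(t).$$
Since $\lambda_j^{\rm d}\le\lambda_1^{\rm d}$, the event $\mathcal G$ gives $Q_1^{\rm d}(t')\le3K$.

**Step 4: Unused service.** The two queues of user 1 are served together, so $D(t+1)$ lies between 0 and $D(t)+\xi(t)$. The positive and negative parts of $D$ therefore satisfy
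$$D^\pm(t+1)\le[D^\pm(t)\pm\xi(t)]^+ .$$
On $\mathcal G$, every sum of $\xi$ over a subinterval of the window has absolute value at most $2K$. By iterating the last inequality, neither $D^+$ nor $D^-$ can grow by more than $2K$ between two times in the window.

Step 3 gives a time with $D^+\le K$ and a time with $D^-\le3K$. Hence $|D(s+\tau)|\le5K$. Since $|D(s)|>8K$,
$$\sum_{t=s}^{s+\tau-1}|u(t)|\ge8K-5K-2K=K\qquad\text{on }\mathcal S\cap\mathcal G .$$
Finally, $\mathbb P\{\mathcal S\cap\mathcal G\}\ge ce^{-\kappa_2H}-CR/K^2$, which proves the lemma. ∎
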